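\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tauvec}{\bm{\tau}}
\newcommand{\pivec}{\bm{\pi}}

\begin{document}

\title{Optimal Defense Placement for I.I.D.\ Patrols \\ on Complete Graphs: A Secant-Line Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a patroller draws her successive locations on a complete graph independently from one optimized distribution, an integer defense budget is best spread as evenly as possible. John, D\'iaz-Garc\'ia, Duan, Marden, and Bullo proved this for $n$ nodes and budgets $n<B<n^2$. We give a short proof in which a single secant line bounds all competing allocations at once. It uses only Bernoulli's inequality and the convexity of $t\ln(a+bt)$ for $a\geq 0$ and $b>0$. The proof applies to all $B\geq n\geq 2$ and shows that no other allocation is optimal. The companion rule for each side of a complete bipartite graph, with at least two nodes on that side and even attack durations, follows by rescaling.
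\end{abstract}

\begin{IEEEkeywords}
Convexity, game theory, resource allocation, surveillance.
\end{IEEEkeywords}

\section{Introduction}

\subsubsection*{Problem Description \& Motivation}
A site can be protected by visiting it more often or by fortifying it so that an attack takes longer. A planner with a limited budget must therefore choose between treating all sites alike and fortifying some of them heavily, which frees the patrol to watch the rest. The comparison is not immediate, because the best patrol changes with the fortifications and its performance is known only through an implicit equation. In this brief, we make the comparison with one linear inequality, for patrols on complete graphs whose successive locations are independent and identically distributed (i.i.d.).

\subsubsection*{Literature Review}
Patrol design with Markov chains is surveyed in~\cite{DB21}. Duan, Paccagnan, and Bullo~\cite{DPB21} analyze a Stackelberg game against an omniscient attacker who needs the same amount of time at every node. John et al.~\cite{JDDMB23} let this time depend on the node and treat it as a resource to be allocated. A greedy allocation method for general graphs appears in~\cite{JHDMB24}.

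The main result of John et al.~\cite[Thm.~6]{JDDMB23} states that the balanced allocation is optimal for i.i.d.\ patrols on a complete graph with $n$ nodes and budget $n<B<n^2$. Theirs is the only proof we know of, and it has two stages. The first stage~\cite[Lemma~5]{JDDMB23} shows that the attacker's success probability $w$ exceeds $\mathrm{e}^{-2}$ for every allocation. This takes a concavity calculation, a continuous relaxation, a Lagrangian, and the estimate $n\mathrm{e}^{-2/n}<n-1$. The second stage deduces that $t\mapsto w^{1/t}$ is concave for $t\geq 1$ and then follows an algorithm that rebalances two nodes at a time. Both stages are repeated for complete bipartite graphs in~\cite[Thm.~7]{JDDMB23}.

We take the model, its reduction to one equation, and the balanced rules from~\cite{JDDMB23}. Bounding each term of a sum by an affine function is also an established idea. It is known as the tangent line method and is used to prove Jensen-type inequalities without convexity; see, e.g.,~\cite{L14}. Since our variables are integers, we use a secant through two consecutive integers in place of a tangent.

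\subsubsection*{Contributions}
Our observation is that the secant bound $w^{1/t}\leq a+bt$ is easy to verify in the form $\ln w\leq t\ln(a+bt)$, whose right-hand side is convex. Concavity of $w^{1/t}$ is then unnecessary, and so are the $\mathrm{e}^{-2}$ bound, the relaxation, and the rebalancing algorithm. We obtain: (i) a short, self-contained proof of~\cite[Thm.~6]{JDDMB23}; (ii) from the same lines, its extension to all $B\geq n\geq 2$ and uniqueness of the optimum up to permutation; (iii) a derivation of~\cite[Thm.~7]{JDDMB23} by substitution. As in~\cite{JDDMB23}, optimality refers to the stated classes of patrols and not to arbitrary Markov chains.

\section{Preliminaries}
We write $\N=\{1,2,\ldots\}$ and use $\ones_n$ for the all-ones column vector of length $n$. This section recalls from~\cite{JDDMB23} how the allocation problem arises.

\subsection{Markov Chains}
The surveillance agent moves on a digraph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ with $n\geq 2$ nodes according to a transition matrix $P$. Starting from node $i$, she first reaches node $j$ after a random number $T_{ij}\geq 1$ of steps. Complete digraphs include self-loops, so they admit the i.i.d.\ patrol $P=\ones_n\pivec^\top$ for every probability vector $\pivec$. Under this patrol, independence gives $\Prob(T_{ij}>k)=(1-\pi_j)^k$.

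\subsection{Stackelberg Game}
An attack on node $j$ lasts $\tau_j\in\N$ steps and succeeds unless the agent arrives in that time. The attacker knows $P$ and chooses the target and the moment of attack, so he succeeds with probability $\max_{i,j}\Prob(T_{ij}>\tau_j)$. For an i.i.d.\ patrol, this probability is $u=\max_j(1-\pi_j)^{\tau_j}$.

Let $w(\tauvec)\in(0,1)$ be the solution of
\begin{equation}\label{eq:root}
  \sum\nolimits_{i=1}^n w^{1/\tau_i}=n-1.
\end{equation}
It exists and is unique because the left-hand side increases continuously and strictly from $0$ to $n$ on $[0,1]$. Since $\sum_i u^{1/\tau_i}\geq\sum_i(1-\pi_i)=n-1$, we have $u\geq w(\tauvec)$, and the choice $\pi_i=1-w(\tauvec)^{1/\tau_i}$ attains equality. The best i.i.d.\ patrol therefore has capture probability $1-w(\tauvec)$.

\section{Optimal Defense Placement}
We now let the defender choose the attack durations, subject to a fixed total.

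\subsection{Complete Graphs}
With i.i.d.\ patrols and a budget $B$, the defender faces the following problem~\cite[Eq.~(31)]{JDDMB23}:
\begin{equation}\label{opt:complete}
\begin{aligned}
  \min_{w\in(0,1),\,\tauvec\in\N^n}\quad & w\\
  \text{s.t.}\quad & \sum\nolimits_{i=1}^n w^{1/\tau_i}=n-1,\\
  & \tauvec^\top\ones_n=B.
\end{aligned}
\end{equation}
The next theorem contains~\cite[Thm.~6]{JDDMB23}, which is its ``if'' direction for $n<B<n^2$.

\begin{theorem}[Balanced Defenses on Complete Graphs]\label{thm:complete}
Let $\mathcal{G}$ be a complete digraph on $n\geq 2$ nodes, let $B\geq n$ be an integer, and set $r=\textup{mod}(B,n)$. An allocation is a global minimizer of~\eqref{opt:complete} if and only if it is a permutation of the vector $\tauvec^*$ given by
\begin{equation}\label{eq:balanced}
\begin{aligned}
  \tau_1^*=\cdots=\tau_r^*&=\lceil B/n\rceil,\\
  \tau_{r+1}^*=\cdots=\tau_n^*&=\lfloor B/n\rfloor.
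\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Put $m=\lfloor B/n\rfloor$, $w=w(\tauvec^*)$, $x=w^{1/m}$, and $y=w^{1/(m+1)}$. The line $a+bt$ through $(m,x)$ and $(m+1,y)$ has slope $b=y-x>0$ and intercept $a=(m+1)x-my$.

The $n$ numbers $w^{1/\tau_i^*}\in\{x,y\}$ sum to $n-1$, so $y\geq 1-1/n\geq 1/2$. From $x^m=y^{m+1}$ and Bernoulli's inequality,
\begin{equation}
  (y/x)^m=1/y\leq 2\leq(1+1/m)^m.
\end{equation}
Thus $my\leq(m+1)x$, i.e., $a\geq 0$. It follows that $h(t)=t\ln(a+bt)$ is defined and strictly convex for $t>0$:
\begin{equation}
  h''(t)=\frac{b}{a+bt}+\frac{ab}{(a+bt)^2}>0.
\end{equation}
Because $h(m)=h(m+1)=\ln w$, we have $h(t)>\ln w$ for all $t>0$ outside $[m,m+1]$. Hence
\begin{equation}\label{eq:secant}
  w^{1/t}\leq a+bt\qquad\text{for all }t\in\N,
\end{equation}
with equality exactly when $t\in\{m,m+1\}$.

Summing~\eqref{eq:secant} over the entries of any allocation $\tauvec$ of $B$ gives
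\begin{equation}\label{eq:sum}
  \sum_{i=1}^n w^{1/\tau_i}\leq na+bB=\sum_{i=1}^n w^{1/\tau_i^*}=n-1.
\end{equation}
By the strict monotonicity in~\eqref{eq:root}, $w(\tauvec)\geq w$. Equality holds exactly when every $\tau_i$ is $m$ or $m+1$. Since the entries sum to $B=nm+r$, this says that $\tauvec$ is a permutation of $\tauvec^*$.
\end{proof}

The bound in~\cite[Lemma~5]{JDDMB23} is now a consequence of the theorem. If $B\leq n^2$, then every $\tau_i^*\leq n$, so~\eqref{eq:root} gives $w(\tauvec^*)\geq(1-1/n)^n\geq 1/4>\mathrm{e}^{-2}$.

\subsection{Complete Bipartite Graphs}
Let the two sides $\mathcal{P},\mathcal{Q}$ of a complete bipartite digraph have $n_p,n_q$ nodes. The patrols considered in~\cite{JDDMB23} alternate between the sides and draw each location independently from a fixed distribution on its side. An attack of even duration $\tau_i^p$ on a node of $\mathcal{P}$ thus faces $\tau_i^p/2$ draws. Dividing a sub-budget $B_p$ over $\mathcal{P}$ in even amounts leads to~\cite[Eq.~(41)]{JDDMB23}:
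\begin{equation}\label{opt:bipartite}
\begin{aligned}
  \min_{w_p\in(0,1),\,\tauvec^p\in(2\N)^{n_p}}\quad & w_p\\
  \text{s.t.}\quad & \sum\nolimits_{i=1}^{n_p} w_p^{2/\tau_i^p}=n_p-1,\\
  & \ones_{n_p}^\top\tauvec^p=B_p.
\end{aligned}
\end{equation}

\begin{theorem}[Balanced Defenses on Complete Bipartite Graphs]\label{thm:bipartite}
Let $n_p\geq 2$, let $B_p\geq 2n_p$ be even, and set $s=\textup{mod}(B_p/2,n_p)$. An allocation is a global minimizer of~\eqref{opt:bipartite} if and only if it is a permutation of
\begin{equation}\label{eq:balanced_bip}
\begin{aligned}
  \tau_1^p=\cdots=\tau_s^p&=2\lceil B_p/(2n_p)\rceil,\\
  \tau_{s+1}^p=\cdots=\tau_{n_p}^p&=2\lfloor B_p/(2n_p)\rfloor.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
The substitution $\tauvec=\tauvec^p/2$ turns~\eqref{opt:bipartite} into~\eqref{opt:complete} with $n=n_p$ and $B=B_p/2$. Apply Theorem~\ref{thm:complete}.
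\end{proof}

The two values in~\eqref{eq:balanced_bip} are $B_p/n_p$ rounded up and down to an even integer. This is the rule of~\cite[Thm.~7]{JDDMB23}, where $2n_p<B_p<2n_p^2$ is assumed. By symmetry, it also applies to $\mathcal{Q}$ when $n_q\geq 2$.

On a complete graph, budgets $B\geq n^2$ are of little practical interest, since they allow certain capture by a deterministic tour. The wider range is useful for bipartite graphs, because the bisection that splits the budget between the sides~\cite[Alg.~1]{JDDMB23} can leave the range of~\cite[Thm.~7]{JDDMB23}. For $n_p=3$, $n_q=2$, and $B=20$, its first iteration assigns $B_q=8=2n_q^2$ to $\mathcal{Q}$. Theorem~\ref{thm:bipartite} covers every sub-budget that the bisection examines when $n_p,n_q\geq 2$ and $B$ is even.

\section{Numerical Example}
Take $n=3$ and $B=7$, which is the side $\mathcal{P}$ of the example in~\cite{JDDMB23} after halving. Here $\tauvec^*=(3,2,2)$ and $w\approx 0.399$, and the secant has $a\approx 0.423$ and $b\approx 0.104$. Table~\ref{tab:secant} lists both sides of~\eqref{eq:secant} for every duration that a node can receive. The competing allocations $(3,3,1)$, $(4,2,1)$, and $(5,1,1)$ make the left-hand side of~\eqref{eq:sum} approximately $1.872$, $1.826$, and $1.631$, all below $n-1=2$.

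\begin{table}[ht]
\centering
\caption{The secant bound for $n=3$ and $B=7$}
\label{tab:secant}
\begin{tabular}{c|ccccc}
$t$ & 1 & 2 & 3 & 4 & 5\\ \hline
$w^{1/t}$ & 0.399 & 0.632 & 0.736 & 0.795 & 0.832\\
$a+bt$ & 0.527 & 0.632 & 0.736 & 0.841 & 0.945
\end{tabular}
\end{table}

For $n=2$ and $B=12$, we have $w=1/64$. The sequence $w^{1/t}$ begins $1/64,\,8/64,\,16/64$ and so is not concave. Inequality~\eqref{eq:secant} holds nonetheless and shows that $(6,6)$ is the only optimal allocation.

\section{Conclusions}
A single secant inequality shows that the balanced allocations are exactly the optimal ones for i.i.d.\ patrols on complete graphs, for all integers $B\geq n\geq 2$. Halving the attack durations gives the corresponding rule for even allocations on a side of a complete bipartite graph with at least two nodes. The argument relies on the separable form of~\eqref{eq:root}, and it does not address defense placement when the patrol may be an arbitrary Markov chain.

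\end{document}
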